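\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cond}[thm]{Condition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title[Control of a large dam by a timetable]{Control of a large dam by a timetable:\\ pulsed release beats every constant rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a discrete dam of large capacity $L$ with compound Poisson input and finite second moments. Emptiness and flooding are charged per unit time in proportion to $L$, and the water cost is a continuous nonincreasing function $c$ of the relative level. Earlier work chooses the best constant rate of normal release. We allow this rate to follow any timetable that is fixed in advance and takes values in a given interval around the mean input rate. Although the input is stationary, a periodic timetable with short pulses is strictly cheaper, as $L\to\infty$, than every constant rate. If $(1-x)c(x)$ is convex, in particular if $c$ is linear or convex, we find the limit of the least cost over all timetables and show that pulses approach it. For the remaining costs we determine its excess over $c(1)$ within the factor $\ee/(\ee-1)$. The lower bounds rest on an inequality for the time averages of the quantiles of the level.
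\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

\subsection{The system and the problem}
This paper concerns the dam of Abramov \cite{A07,A18}, which is a single-server queue with a large threshold $L$. Units of water arrive in batches at the points of a Poisson process of rate $\lambda$, and the batch sizes are independent copies of a positive integer-valued variable $\varsigma$. We choose the unit of time so that $\lambda\E\varsigma=1$. The level $Q_t$ is the number of units present, and $Q_0=0$. Units are released (served) one at a time, without interruption unless the dam is empty.

A service that starts at a level above $L$ is an \textit{emergency} service. Its duration is a copy of a positive variable $\zeta$ with $\E\zeta=\rho_2<1$. Any other service is \textit{normal}. It requires an amount of work that is a copy of a positive variable $\xi$ with $\E\xi=1$, and at time $t$ this work is done at speed $v(t)$. All these variables are independent.

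A \textit{timetable} is a nonrandom Borel function $v:[0,\infty)\to[v_-,v_+]$. It may depend on $L$, but it makes no use of the level. Let $\Theta_1(t)$ be the time in $[0,t]$ during which the dam is empty, and $\Theta_2(t)$ the time spent on emergency services. Given positive constants $j_1,j_2$ and a water cost $c$ on $[0,1]$, extended by $c(x)=c(1)$ for $x>1$, put
\begin{equation}\label{cost}
J_{L,T}(v)=\frac1T\,\E\left[j_1L\Theta_1(T)+j_2L\Theta_2(T)+\int_0^Tc(Q_t/L)\,\dd t\right]
\end{equation}
and $J_L(v)=\limsup_{T\to\infty}J_{L,T}(v)$. We compare
\[
J_L^0=\inf_{v\ \text{constant}}J_L(v)\qquad\text{with}\qquad J_L^*=\inf_{v}J_L(v).
\]

For constant $v$, $J_L(v)$ is the objective function of \cite{A18} with load $\rho_1=1/v$ and costs $c_i=c(i/L)$, apart from two small conventions. We read the level at the start of a service rather than just before it, and we charge the water cost at all times. As in the calculations of \cite{A18}, flooding is measured by the time spent on emergency services.

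\subsection{Motivation, discussion and related literature}
In \cite{A07,A18} one load $\rho_1\approx1+C/L$ is chosen for all time, and the problem is to find $C$. Since the input is stationary, and the operator learns nothing about the level during normal operation, a clock would appear to be of no use. We ask the following questions.

\smallskip
$\bullet$ Is a constant rate really the best timetable?

\smallskip
$\bullet$ If it is not, what is the least cost that a timetable can reach?

\smallskip
Known results suggest that the constant rate should win. Ross \cite{Ross} conjectured, and Rolski \cite{Rolski} proved, that a fluctuating arrival rate increases the mean workload of a single-server queue. The optimality of regular schedules in control without observations was established by Hajek \cite{Hajek} and developed in \cite{AGH}. These results rely on convexity of the cost as a function of the schedule. That convexity is lost when the capacity is finite, and Heyman \cite{Heyman} gave a counterexample to a conjecture of Ross for a loss system. Ma and Whitt \cite{MW} use periodic service rates, but they do so to compensate for periodic arrivals. Palmowski and \'Swi\c{a}tek \cite{PS} study the loss rate under a given periodic barrier. In the literature on dams with switched release rates (e.g.\ \cite{AH}), on drift control \cite{AHS} and on reflecting barriers \cite{Kar,DY}, the controller observes the level. We know of no earlier treatment of the two questions above.

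The answer to the first question is negative, for two separate reasons. First, short pulses arrange that the dam runs dry only at the highest speed and floods only at the lowest. The same shortfall or excess of water then takes less time, and so costs less. Second, pulses that briefly draw the dam down and then let it refill keep the level above a chosen \textit{floor} almost all the time. In this way a timetable imitates a reflecting barrier, which is normally a feedback control. The second effect is available however close $v_-$ and $v_+$ are to $1$.

The second question requires a lower bound for all timetables. We obtain one from the quantiles of the level. Passing to quantile functions is a standard device for one-dimensional diffusion equations (e.g.\ \cite{CT}), and the functional that we follow is the minimum of the loss function of quantile regression \cite{KB}. The bound is exact for all convex nonincreasing costs, and also for many concave ones.

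\subsection{Organization of the paper}
Section \ref{S2} gives a balance equation and outlines the method. Section \ref{S3} states the main results. Section \ref{S4} collects asymptotic lemmas for the level, and Section \ref{S5} contains the comparison theorem for arbitrary timetables. The costs of constant and pulsed timetables are derived in Section \ref{S6}. The main results are deduced in Section \ref{S7}, and linear costs are treated in Section \ref{S8}. The longer proofs are placed in Section \ref{S9}.

\section{Methodology of analysis}\label{S2}

\subsection{The balance equation}
Put $\mu=1/\rho_2$. We shall assume that $v_+\le\mu$. Let $W_t$ be the number of waiting units. Let $r_t$ be the remaining work during a normal service, $\mu$ times the remaining duration during an emergency service, and $0$ in an empty dam. We work with
\[
Y_t=(W_t+r_t)/L
\]
in place of $Q_t/L$. Let $A_t$ be the number of units that have arrived by time $t$. Let $n_1(t)$ and $n_2(t)$ be the numbers of normal and emergency services started by then, with successive requirements $\xi_k$ and $\zeta_k$. Define
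\begin{gather*}
M_t=A_t-t+\sum_{k\le n_1(t)}(\xi_k-1)+\sum_{k\le n_2(t)}(\mu\zeta_k-1),\\
X_t=\frac1L\int_0^t(1-v)\,\dd s,\quad
D_t=\frac1L\int_0^tv\,\dd\Theta_1,\quad
U_t=\frac1L\int_0^t(\mu-v)\,\dd\Theta_2 .
\end{gather*}
The processes $LY$ and $M$ have the same jumps. Between jumps, $LY$ decreases at rate $v$, $\mu$ or $0$, according to the state of the server. Hence
\begin{equation}\label{bal}
Y_t=M_t/L+X_t+D_t-U_t .
\end{equation}
Here $X$ is nonrandom, and $D$ and $U$ are continuous and nondecreasing. Moreover $Y=0$ when the dam is empty, and $Y\ge1$ during an emergency service. When a batch finds the dam empty, we count its arrival and the start of service as two successive jumps.

Set
\begin{equation}\label{prices}
a=\frac{j_1}{v_+},\quad b=\frac{j_2}{\mu-v_-},\qquad a_0=j_1,\quad b_0=\frac{j_2}{\mu-1}=\frac{j_2\rho_2}{1-\rho_2}.
\end{equation}
Every timetable satisfies
\begin{equation}\label{dam}
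j_1L\,\dd\Theta_1\ge aL^2\,\dd D,\qquad j_2L\,\dd\Theta_2\ge bL^2\,\dd U .
\end{equation}
The first relation is an equality at speed $v_+$ and the second at speed $v_-$. At speed $1$, equality holds with $a_0,b_0$ in place of $a,b$.

\subsection{Outline of the two bounds}
This subsection is informal. A change of speed lasting a time of order $L$ shifts $Y$ by an amount of order $1$, while the noise $M/L$ is negligible. Take $0<l<m<1$ and shift successively by $1-m$, by $-(1-m+l)$ and by $l$. The boundaries then project $Y$ onto $[l,m]$. If this is repeated often on the time scale $L^2$, the level behaves like Brownian motion reflected at $l$ and $m$, with prices $a$ and $b$ for the reflections.

For the lower bound, let $I_t(u)$ be the density of the free space $1-Y_t$ at its $u$-quantile, in the diffusion approximation. A timetable moves all quantiles by the same amount, so the distances between them change only through the noise and the boundaries. In the long run these two effects must cancel. This forces the time average of $I_t(u)$ to be linear in $u$, as it is for a truncated exponential law. Distances between quantiles are integrals of $1/I_t$, and the Cauchy--Schwarz inequality compares them with those of that law.

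\section{Main results}\label{S3}

\subsection{Conditions}
The first two conditions are assumed throughout the paper. The third is assumed only where stated.

\begin{cond}\label{C1}
The variables $\varsigma$, $\xi$ and $\zeta$ have finite second moments, and $0<v_-<1<v_+\le\mu$. None of these data depend on $L$.
\end{cond}

\begin{cond}\label{C2}
The function $c$ is continuous and nonincreasing.
\end{cond}

\begin{cond}\label{C3}
The function $(1-x)c(x)$ is convex on $[0,1]$.
\end{cond}

\begin{rem}\label{Rg}
Put $g(z)=c(1-z)-c(1)$. Condition \ref{C3} says that $zg(z)$ is convex or, equivalently, that $g(1/x)$ is convex in $x\ge1$. It holds for every convex nonincreasing $c$. It also holds for $c(x)=c(1)+\kappa(1-x)^p$ with any $\kappa,p>0$, which is concave when $p<1$.
\end{rem}

\subsection{Limiting objective functions}
Put $\sigma^2=\lambda\E\varsigma^2+\Var\,\xi$. For real $C$ and $0\le l<m\le1$, let $\pi$ be the probability density on $[l,m]$ proportional to $\exp(2Cx/\sigma^2)$. For any positive prices $a,b$ define
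\begin{equation}\label{Phi}
\Phi_{a,b}(C,l,m)=\frac{\sigma^2}{2}\,[a\pi(l)+b\pi(m)]+\int_l^mc(x)\pi(x)\,\dd x .
\end{equation}
Write $\Phi_{a,b}(C,l)=\Phi_{a,b}(C,l,1)$, and put
\[
\cJ(a,b)=\min_{C\in\mathbb R,\ 0\le l<1}\Phi_{a,b}(C,l),\qquad
\cJ_0=\min_{C\in\mathbb R}\Phi_{a_0,b_0}(C,0).
\]
Both minima are attained; see Section \ref{S51}.

\subsection{Formulation of the results}

\begin{thm}\label{T1}
Assume Conditions \ref{C1} and \ref{C2}, and let $a,b$ be given by \eqref{prices}.

\textup{(i)} We have
\[
\limsup_{L\to\infty}J_L^*\le\cJ(a,b)<\cJ_0=\lim_{L\to\infty}J_L^0 .
\]
Periodic timetables with three speeds suffice for the first inequality.

\textup{(ii)} If Condition \ref{C3} holds, then
\[
\lim_{L\to\infty}J_L^*=\cJ(a,b),
\]
and the pair $(C,l)$ that attains $\cJ(a,b)$ is unique.

\textup{(iii)} Without Condition \ref{C3},
\[
\liminf_{L\to\infty}J_L^*-c(1)\ge(1-\ee^{-1})\,[\cJ(a,b)-c(1)].
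\]
\end{thm}

The next theorem concerns the \textit{saving} $\cJ_0-\limsup_LJ_L^*$ when only slight changes of speed are permitted.

\begin{thm}\label{T2}
Assume Conditions \ref{C1} and \ref{C2}, and let $C_0$ be a point at which $\cJ_0$ is attained. If
\begin{equation}\label{crit}
c(0)>\cJ_0+j_1C_0,
\end{equation}
then the saving is at least $\cJ_0-\cJ(a_0,b_0)>0$, however close $v_-$ and $v_+$ are to $1$. If \eqref{crit} fails and Condition \ref{C3} holds, then the saving tends to $0$ as $v_-\uparrow1$ and $v_+\downarrow1$.
\end{thm}

\begin{rem}
We do not know whether $J_L^*\to\cJ(a,b)$ for every continuous nonincreasing cost. Outside Condition \ref{C3}, we prove only the bounds in (i) and (iii).
\end{rem}

\section{Asymptotic lemmas for the level}\label{S4}

Throughout, $K$ denotes constants that do not depend on $L$, on time or on the timetable. The terms $o(1)$ tend to $0$ as $L\to\infty$, uniformly in time and in the timetable, with all other parameters fixed. The $\sigma$-algebra $\mathcal F_t$ is generated by the arrivals up to time $t$ and the requirements of the services started by then. The four lemmas of this section are proved in Section \ref{S9}.

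\subsection{Estimates valid for every timetable}

\begin{lem}\label{L1}
We have $\E[(W_t-L)^++r_t]\le K$. For $h\ge1$, the oscillation of $M$ on $[t,t+h]$ has second moment at most $Kh$.
\end{lem}

Since $|LY_t-Q_t|\le1+r_t$ and $c$ is bounded and uniformly continuous, it follows that
\begin{equation}\label{over}
\E(Y_t-1)^+\le K/L,\qquad \E c(Q_t/L)=\E c(Y_t)+o(1).
\end{equation}

Fix $\eta\in(0,1]$ and put $h=\eta L^2$. In the next two lemmas $\Delta$ denotes an increment over $(t,t+h]$, and $\Delta[M]$ is the sum of the squared jumps of $M$ on that interval. We also write
\[
e_t=L^{-2}\,\E\Delta\Theta_2 .
\]

\begin{lem}\label{L2}
There is a variable $N_t$, independent of $\mathcal F_t$, such that
\[
\E\left(\frac{\Delta M}{L}-N_t\right)^2+\E\left|\frac{\Delta[M]}{L^2}-\sigma^2\eta\right|\le Ke_t+o(1).
\]
The law of $N_t$ depends neither on $t$ nor on $v$. It converges in the $L^1$ Wasserstein distance to the centred normal law with variance $\sigma^2\eta$.
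\end{lem}

\subsection{Intervals of nearly critical speed}
Call $V\in C^2[0,\infty)$ a \textit{test function} if $V''$ has compact support. Put $\cA V=\frac12\sigma^2V''+CV'$.

\begin{lem}\label{L3}
Let $V$ be a test function, and let $v=1-C_L/L$ on $(t,t+h]$, where $C_L\to C$. Then
\begin{multline*}
\E\left[\Delta V(Y)+\frac1{L^2}\int_t^{t+h}c(Q_s/L)\,\dd s-\int_t^{t+h}V'(Y_s)(\dd D_s-\dd U_s)\right]\\
=\eta\,\E(\cA V+c)(Y_t)+R,
\end{multline*}
where $|R|\le\eta\,\epsilon(\eta)+Ke_t+o(1)$. The function $\epsilon$ does not depend on $L$ or $t$, and $\epsilon(\eta)\to0$ as $\eta\to0$.
\end{lem}

\subsection{Short intervals of extreme speed}
Let $0<x\le1$. A \textit{rise by $x$} is an interval of length $xL/(1-v_-)$ on which $v=v_-$. A \textit{fall by $x$} is an interval of length $xL/(v_+-1)$ on which $v=v_+$. The \textit{scaled damage} on an interval is the increment of $(j_1\Theta_1+j_2\Theta_2)/L$.

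\begin{lem}\label{L4}
Let $y$ be the value of $Y$ at the start of such an interval. The following statements hold up to errors that are $o(1)$ in mean absolute value.

\textup{(a)} A rise by $x$ ends at $\min(y+x,1)$ and has scaled damage $b(y+x-1)^+$.

\textup{(b)} A fall by $x$ ends at $(y-x)^+$ and has scaled damage $a(x-y)^+$.
\end{lem}

\section{A comparison theorem for arbitrary timetables}\label{S5}

\subsection{Truncated exponential laws}\label{S51}
For $P=(\alpha,\beta)\in[0,\infty)^2$ put
\[
I_P(u)=\frac{2}{\sigma^2}[u\alpha+(1-u)\beta],\qquad q_P(u)=\int_0^u\frac{\dd x}{I_P(x)},\qquad w(P)=q_P(1).
\]
The set $\cK=\{P:w(P)\le1\}$ is closed and convex. It does not meet the axes, where $w=\infty$.

For $P\in\cK$, the law with quantile function $q_P$ has a distribution function that solves $F'=I_P(F)$. Its density is therefore proportional to $\exp\{-2(\beta-\alpha)z/\sigma^2\}$ on $[0,w(P)]$, with the values $2\beta/\sigma^2$ at $0$ and $2\alpha/\sigma^2$ at $w(P)$. After the substitution $x=1-z$ this is the density $\pi$ of \eqref{Phi} with $m=1$ and
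\begin{equation}\label{coord}
C=\beta-\alpha,\qquad l=1-w(P).
\end{equation}
Thus \eqref{coord} is a smooth bijection of $\cK$ onto $\mathbb R\times[0,1)$, and
\begin{equation}\label{Psi}
\Phi_{a,b}(C,l)=\Psi(P):=c(1)+a\alpha+b\beta+\int_0^1g(q_P(u))\,\dd u .
\end{equation}
The function $\Psi$ is continuous and tends to infinity with $|P|$. Hence the minima that define $\cJ(a,b)$ and $\cJ_0$ are attained.

\subsection{Two inequalities}
For an integrable variable $Z$ and $0<u<1$, put
\[
G_u(Z)=\min_y\E\,[u(Z-y)^++(1-u)(y-Z)^+].
\]
The minimum is attained at a $u$-quantile of $Z$.

\begin{lem}\label{L5}
\textup{(a)} If $x$ is a constant and $Z_1,Z_2\ge0$ are integrable, then
\[
G_u(Z+x-Z_1+Z_2)\ge G_u(Z)-u\,\E Z_1-(1-u)\,\E Z_2 .
\]
In particular, $|G_u(Z)-G_u(Z')|\le\E|Z-Z'|$.

\textup{(b)} Let $B$ be a standard Brownian motion independent of $Z$, and let $I_s(u)$ be the density of $Z+\sigma B_s$ at its $u$-quantile. Then
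\[
G_u(Z+\sigma B_\eta)=G_u(Z)+\frac{\sigma^2}{2}\int_0^\eta I_s(u)\,\dd s .
\]
\end{lem}

\begin{proof}
In (a) the constant is absorbed in $y$, and the slopes of the loss function are $u$ and $-(1-u)$. For (b), let $H(s,y)$ be the expected loss for $Z+\sigma B_s$. For $s>0$ it is smooth, $\partial_sH=\frac12\sigma^2\partial_y^2H$, and $\partial_y^2H$ is the strictly positive density of $Z+\sigma B_s$. The $u$-quantile solves $\partial_yH=0$, so it is smooth in $s$. Hence the derivative of $G_u(Z+\sigma B_s)$ is $\frac12\sigma^2I_s(u)$. Continuity at $s=0$ follows from (a).
\end{proof}

\begin{lem}\label{L6}
Let $I$ range over a family of positive continuous functions on a compact interval, and let $\langle\cdot\rangle$ be an average over this family. If $\langle I\rangle\le I^*$ for a positive continuous function $I^*$, then
\[
\left\langle\Bigl(\int\frac1I\Bigr)^{-1}\right\rangle\le\Bigl(\int\frac1{I^*}\Bigr)^{-1}.
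\]
The inequality is strict unless almost every $I$ is proportional to $I^*$.
\end{lem}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
\Bigl(\int\frac1I\Bigr)^{-1}\le\Bigl(\int\frac1{I^*}\Bigr)^{-2}\int\frac{I}{(I^*)^2},
\]
with equality only if $I$ and $I^*$ are proportional. Now take the average.
\end{proof}

\subsection{The comparison}
The next theorem says that, for given long-run amounts of shortfall and excess, no timetable has a lower water cost than the corresponding truncated exponential law. Its proof is in Section \ref{S9}.

\begin{thm}\label{T3}
Along a sequence $L\to\infty$, choose timetables and horizons $T=T_L\ge L^4$. Suppose that $\E\Theta_2(T)/T=O(1/L)$ and
\[
\frac{L^2}{T}\,(\E D_T,\E U_T)\to P=(\alpha,\beta)\in[0,\infty)^2 .
\]
Then $P\in\cK$. If $c$ satisfies Conditions \ref{C2} and \ref{C3}, then
\[
\liminf_{L\to\infty}\frac1T\int_0^T\E c(Q_t/L)\,\dd t\ge c(1)+\int_0^1g(q_P(u))\,\dd u .
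\]
\end{thm}

\section{Derivations for the objective function}\label{S6}

Both propositions of this section are proved in Section \ref{S9}.

\subsection{Constant timetables}

\begin{prop}\label{P1}
If $v\equiv1-C_L/L$ and $C_L\to C$, then $J_L(v)\to\Phi_{a_0,b_0}(C,0)$. Moreover, $J_L^0\to\cJ_0$.
\end{prop}

For $C\ge0$ this is the limit found in \cite{A18}. For $C<0$ it differs from the expression given there, which is unbounded as $C\uparrow0$. We therefore include an independent proof for all $C$.

\subsection{Pulsed timetables}
Fix $C$, $\eta$ and $0<l<m<1$. A \textit{pulse} is a rise by $1-m$, followed by a fall by $1-m+l$ and a rise by $l$. A \textit{rest} is an interval of length $\eta L^2$ on which $v=1-C/L$. Let $v_L^\eta$ be the timetable that alternates pulses and rests, starting with a pulse.

\begin{prop}\label{P2}
With $a,b$ as in \eqref{prices},
\[
\limsup_{\eta\to0}\,\limsup_{L\to\infty}J_L(v_L^\eta)\le\Phi_{a,b}(C,l,m).
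\]
\end{prop}

\section{The solution to the control problem and its properties}\label{S7}

\subsection{The bounds in Theorem \ref{T1}}
The function $\Phi_{a,b}(C,l,m)$ is continuous on $\{0\le l<m\le1\}$. So Proposition \ref{P2} gives $\limsup J_L^*\le\cJ(a,b)$. Since $a<a_0$ and $b<b_0$,
\[
\cJ(a,b)\le\Phi_{a,b}(C_0,0)<\Phi_{a_0,b_0}(C_0,0)=\cJ_0 .
\]
Together with Proposition \ref{P1}, this proves (i).

For the lower bounds, choose timetables $v_L$ and horizons $T\ge L^4$ with $J_{L,T}(v_L)\le J_L^*+1/L$. These costs are bounded. By \eqref{cost} and \eqref{dam}, $\E\Theta_2(T)/T=O(1/L)$ and the vectors $L^2T^{-1}(\E D_T,\E U_T)$ are bounded. Pass to a subsequence along which $J_L^*$ tends to its lower limit and these vectors tend to some $P=(\alpha,\beta)$. Under Condition \ref{C3}, Theorem \ref{T3} and \eqref{dam} give
\[
\liminf J_L^*\ge\Psi(P)\ge\cJ(a,b).
\]
This proves the limit in (ii).

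For (iii), put $\widetilde g(z)=\int_0^1g(sz)\,\dd s$. This function is continuous and nondecreasing, $0\le\widetilde g\le g$, and $z\widetilde g(z)=\int_0^zg$ is convex. Theorem \ref{T3}, applied to the smaller cost $c(1)+\widetilde g(1-x)$, gives
\[
\liminf J_L^*-c(1)\ge a\alpha+b\beta+\int_0^1\!\!\int_0^1g(sq_P(u))\,\dd u\,\dd s .
\]
For $0<s\le1$ we have $sq_P=q_{P/s}$ and $P/s\in\cK$. Since $g\ge0$ and $\int_{1/\ee}^1s^{-1}\dd s=1$, the right-hand side is at least
\[
\int_{1/\ee}^1[\Psi(P/s)-c(1)]\,\dd s\ge(1-\ee^{-1})[\cJ(a,b)-c(1)].
\]

\subsection{Convexity and uniqueness}\label{S72}
Assume Condition \ref{C3}, and put $\widehat g(x)=g(1/x)$. This function is convex and nonincreasing, and it tends to $0$ at infinity. It is therefore strictly decreasing wherever it is positive.

Let $P$ be the midpoint of distinct points $P_1,P_2\in\cK$. For $0<u\le1$ put $x_i(u)=1/q_{P_i}(u)$. Lemma \ref{L6} gives $1/q_P(u)\ge\frac12[x_1(u)+x_2(u)]$, with strict inequality unless $P_1$ and $P_2$ are proportional. Hence
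\begin{equation}\label{conv}
g(q_P(u))\le\widehat g\Bigl(\frac{x_1(u)+x_2(u)}2\Bigr)\le\frac{g(q_{P_1}(u))+g(q_{P_2}(u))}{2},
\end{equation}
and $\Psi$ is convex.

Suppose that $P_1$ and $P_2$ both minimize $\Psi$. Then so does $P$, and by continuity both relations in \eqref{conv} are equalities for every $u$. Put $\overline w=\max\{w(P_1),w(P_2)\}$. If the two points are not proportional, the first equality forces the middle term to vanish. The second equality, at $u=1$, then gives $g(\overline w)=0$. If the points are proportional, the second equality makes $\widehat g$ affine between $x_1(u)$ and $x_2(u)$. These intervals overlap and cover $[1/\overline w,\infty)$, so again $g(\overline w)=0$.

In both cases $w(P)<\overline w$. For $s<1$ close to $1$ we therefore have $w(sP)\le\overline w$ and $\Psi(sP)<\Psi(P)$, a contradiction. This completes the proof of Theorem \ref{T1}.

\subsection{Slight changes of speed: proof of Theorem \ref{T2}}
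The function $\Phi=\Phi_{a_0,b_0}(C,l)$ is continuously differentiable. Differentiating its numerator and its normalizing constant gives
\[
\partial_l\Phi=\pi(l)\,[\Phi+a_0C-c(l)].
\]
If \eqref{crit} holds, this derivative is negative at $(C_0,0)$. Then $\cJ(a,b)\le\cJ(a_0,b_0)<\cJ_0$, and Theorem \ref{T1}(i) gives the first assertion.

If \eqref{crit} fails, then $\partial_C\Phi=0$ and $\partial_l\Phi\ge0$ at $(C_0,0)$. Consider any segment in $\cK$ that starts at the point corresponding to $(C_0,0)$. Along it, $l$ starts from $0$ and stays nonnegative. So the initial derivative of $\Psi$, with prices $a_0,b_0$, is nonnegative. Under Condition \ref{C3} the function $\Psi$ is convex, and hence $\cJ(a_0,b_0)=\cJ_0$. Finally, $\cJ$ is a minimum of affine functions of the prices, so it is concave and continuous on $(0,\infty)^2$. By Theorem \ref{T1}(ii) the saving equals $\cJ_0-\cJ(a,b)$, which tends to $0$. \qed

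\section{Example of linear costs}\label{S8}

\subsection{The optimal floor}
Let $c(x)=c(1)+\kappa(1-x)$ with $\kappa>0$. In the variables $w=1-l$ and $z=2Cw/\sigma^2$,
\begin{gather*}
\Phi_{a,b}=c(1)+\frac{\sigma^2\varphi(z)}{2w}+\kappa w\psi(z),\\
\varphi(z)=\frac{z(a+b\ee^z)}{\ee^z-1},\qquad\psi(z)=\frac1z-\frac1{\ee^z-1}.
\end{gather*}
The product $\varphi\psi$ tends to $\infty$ as $z\to-\infty$, and to $b$ from below as $z\to\infty$. So it has a minimum point $z_*$. Put $\kappa_*=\sigma^2\varphi(z_*)/(2\psi(z_*))$. Minimizing first over $w>0$, we find that for $\kappa\ge\kappa_*$
\begin{equation}\label{lin}
\lim_{L\to\infty}J_L^*=c(1)+\sqrt{2\sigma^2\kappa\,\varphi(z_*)\psi(z_*)},\qquad l=1-\sqrt{\kappa_*/\kappa}.
\end{equation}
Theorem \ref{T1}(ii), applied with large $\kappa$, shows that $z_*$ is unique.

For $\kappa<\kappa_*$ the optimal floor is $l=0$. Indeed, \eqref{conv} now holds on the whole open quadrant. A minimum point with $w<1$ would therefore be an unconstrained minimum, whereas the latter has $w=\sqrt{\kappa_*/\kappa}>1$.

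If $b=2a$, then $(\varphi\psi)'(0)=0$, and convexity of $\Psi$ gives $z_*=0$. In this case $\kappa_*=3\sigma^2a$, and the limit in \eqref{lin} is $c(1)+\sqrt{3\sigma^2a\kappa}$.

\subsection{Numerical illustration}
The numerical example of \cite{A18} has $\sigma^2=1$, $\rho_2=1/2$, $j_1=1$ and $c(1)=\kappa=1$. It is found there that the critical load is the best constant load when $j_2\approx1.34$. The equation $\partial_C\Phi_{a_0,b_0}(0,0)=0$ gives the exact value $j_2=4/3$. We take this value and allow speeds in $[2/3,2]$, so that $a=1/2$ and $b=1$. The table also shows a steeper water cost. Decimal entries are rounded.

\begin{center}
\begin{tabular}{c|c|c|c|c}\hline
$\kappa$ & best constant rate & best timetable & drift $C$ & floor $l$\\ \hline
$1$ & $8/3$ & $2.24$ & $-0.17$ & $0$\\
$6$ & $4.76$ & $4$ & $0$ & $1/2$\\ \hline
\end{tabular}
\end{center}

In the second row, the limiting distribution of the level is uniform on the upper half of the dam.

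\section{Proofs}\label{S9}

\subsection*{\textsc{Proof of Lemma} \ref{L1}}
A normal service with requirement $\xi$ lasts at least $\xi/v_+$. By the elementary bound on renewal functions, the mean number of services started in any interval of length $h$ is at most $K(1+h)$. Doob's inequality and Wald's second identity, applied to the three parts of $M$, give the assertion about the oscillation.

For the first assertion, mark every arriving unit with a copy of $\zeta$, to be used if its service is an emergency service. Always start serving a waiting unit from the most recent batch available. This does not change the law of $(W,r)$. Let $\Gamma(s,t)$ be the sum of the marks that arrive in $[s,t]$.

Suppose that the dam is not empty at time $t$. Let $\tau\le t$ be the last moment at which a normal service started or a batch found the dam empty. Call a unit \textit{new} if it arrived in $(\tau,t]$, or if it arrived at $\tau$ and the service started at $\tau$ is an emergency service. At most $L$ units that are not new are present during $[\tau,t]$. Hence every emergency service started in $[\tau,t]$ is given to a new unit, and at least $W_t-L$ new units are waiting at time $t$.

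The server is busy throughout $[\tau,t]$. So the remaining duration of the current service, plus the marks of the new waiting units, is at most
\[
\xi_*/v_-+\Gamma(\tau,t)-(t-\tau).
\]
Here $\xi_*$ is the requirement of the normal service started at $\tau$, or $0$ if there is none. The remaining duration is at least $\rho_2r_t$, because $v_+\le\mu$. Given the history, each mark of a waiting unit has mean $\rho_2$. Put $d=(1-\rho_2)/2$, and let $\tau_k$ be the starting times of the normal services. Then
\begin{multline*}
\rho_2\,\E[(W_t-L)^++r_t]\le\E\sum_{\tau_k\le t}\bigl(\xi_k/v_--d(t-\tau_k)\bigr)^+\\
+\E\sup_{s\le t}\,[\Gamma(s,t)-(1-d)(t-s)].
\end{multline*}
The process $\Gamma$ is compound Poisson with finite variance and mean rate $\rho_2<1-d$. The last term is therefore bounded by the Pollaczek--Khintchine formula for the mean workload. Since $\xi_k$ is independent of $\tau_k$, the first term equals $\E\sum_{\tau_k\le t}f(t-\tau_k)$, where $f(s)=\E(\xi/v_--ds)^+$. The function $f$ is nonincreasing, and it is integrable because $\E\xi^2<\infty$. By the renewal bound this term is at most $K\sum_{n\ge0}f(n)<\infty$. \qed

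\subsection*{\textsc{Proof of Lemma} \ref{L2}}
By Wald's identity and Lemma \ref{L1},
\[
\rho_2\,\E\Delta n_2\le\E\Delta\Theta_2+\rho_2\,\E r_{t+h}\le L^2e_t+K .
\]
Also $\Delta n_1+\Delta n_2=\Delta A-\Delta W$, where $\E|\Delta W|\le KL$ and $\E|\Delta A-h|\le KL$. With $n=\lfloor h\rfloor$ we obtain
\begin{equation}\label{count}
\E|\Delta n_1-n|+\E\Delta n_2\le K(L+L^2e_t).
\end{equation}

Let $\xi_1',\xi_2',\dots$ be the requirements of the normal services started after $t$. They are independent copies of $\xi$, independent of $\mathcal F_t$ and of the arrivals. Put
\[
N_t=\frac1L\Bigl[\Delta A-h+\sum_{k\le n}(\xi_k'-1)\Bigr].
\]
The assertions about its law follow from the central limit theorem and the boundedness of its variance.

The event $\{k\le\Delta n_1\}$ is determined by variables independent of $\xi_k',\xi_{k+1}',\dots$. Hence, with $\chi_k=1\{k\le\Delta n_1\}-1\{k\le n\}$,
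\[
\E\Bigl(\sum_k\chi_k(\xi_k'-1)\Bigr)^2=\E\sum_k|\chi_k|(\xi_k'-1)^2=\Var\,\xi\cdot\E|\Delta n_1-n| .
\]
In the same way, the emergency part of $\Delta M$ has second moment $\Var(\mu\zeta)\,\E\Delta n_2$, which is also the mean of the emergency part of $\Delta[M]$. By \eqref{count}, this gives the bound for $\Delta M/L-N_t$.

It also shows that $\Delta[M]/L^2$ is within $Ke_t+o(1)$, in mean, of $L^{-2}$ times the sum of the squared batch sizes and of $(\xi_k'-1)^2$, $k\le n$. By the law of large numbers in $L^1$, the latter quantity tends to $\eta(\lambda\E\varsigma^2+\Var\,\xi)=\sigma^2\eta$. \qed

\subsection*{\textsc{Proof of Lemma} \ref{L3}}
Let $O$ be the oscillation of $M/L+X$ on $[t,t+h]$, and let $s$ lie in this interval. Apply \eqref{bal} from the last moment of emptiness in $[t,s]$, or from $t$ if there is none. This gives $Y_s\le Y_t+O$. Applying it from the last moment of emergency service gives $Y_s\ge\min(Y_t,1)-O$. Thus
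\[
|Y_s-Y_t|\le O':=O+(Y_t-1)^+,
\]
and $\E O'\le K\sqrt\eta+o(1)$ by Lemma \ref{L1}. Let $\omega$ be a bounded concave modulus of continuity for $V'$, $V''$ and $c$. Then $\E\omega(O')\le\omega(K\sqrt\eta)+o(1)$.

The paths of $Y$ have finite variation. The chain rule, with Taylor's formula at the jumps, gives
\begin{multline*}
\Delta V(Y)=\frac1L\int V'(Y_{s-})\,\dd M_s+\frac{C_L}{L^2}\int V'(Y_s)\,\dd s\\
+\int V'(Y_s)(\dd D_s-\dd U_s)+\frac1{2L^2}\sum_iV''(y_i)m_i^2 .
\end{multline*}
Here $m_i$ are the jumps of $M$, and $|y_i-Y_t|\le O'$. The first term has mean zero. Indeed, $A_s-s$ is a martingale, and each service requirement is independent of everything that precedes it. The second term differs from $\eta C_LV'(Y_t)$ by at most $K\eta\,\omega(O')$. The last term differs from $\frac12\sigma^2\eta V''(Y_t)$ by at most
\[
K\eta\,\omega(O')+K\,|L^{-2}\Delta[M]-\sigma^2\eta| .
\]
Finally, $L^{-2}\int c(Y_s)\,\dd s$ differs from $\eta c(Y_t)$ by at most $\eta\,\omega(O')$. Lemma \ref{L2} and \eqref{over} now give the result with $\epsilon(\eta)=K\omega(K\sqrt\eta)$. \qed

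\subsection*{\textsc{Proof of Lemma} \ref{L4}}
Let the interval start at $t$. Here $\Delta$ denotes increments over this interval, and $O$ is the oscillation of $M/L$ on it. By Lemma \ref{L1}, $\E O^2\le K/L$. The quantities $\Delta\Theta_i/L$, $\Delta D$ and $\Delta U$ are bounded by a constant, so in estimating them we may discard the event $\{O\ge1\}$. All errors $o(1)$ below are understood in mean absolute value.

(a) The function $X$ increases. After a moment of emergency service, $Y$ therefore stays at or above $1-O>0$. Consequently, if the dam is empty at time $s$, then $U_s=U_t$, and \eqref{bal} gives
\[
0\ge y-O+(1-v_-)(s-t)/L .
\]
Hence $\Delta\Theta_1/L\le O/(1-v_-)$, and both $\Delta\Theta_1/L$ and $\Delta D$ are $o(1)$. The final value of $Y$ is then $y+x-\Delta U+o(1)$. By \eqref{over} it is at most $1+o(1)$, so $\Delta U\ge(y+x-1)^+-o(1)$. If $\Delta U>0$, then \eqref{bal} at the last moment of emergency service gives $1\le y+x+O+\Delta D-\Delta U$. Thus $\Delta U=(y+x-1)^++o(1)$. It remains to note that $j_2\Delta\Theta_2/L=b\Delta U$.

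(b) Now $X$ decreases. After a moment of emptiness, $Y$ stays at or below $O<1$. If an emergency service is in progress at time $s$, then $D_s=D_t$ and
\[
1\le y+O-(v_+-1)(s-t)/L .
\]
By \eqref{over}, both $\Delta\Theta_2/L$ and $\Delta U$ are $o(1)$. The final value $y-x+\Delta D+o(1)$ is nonnegative. If $\Delta D>0$, then \eqref{bal} at the last moment of emptiness gives $0\ge y-x-O+\Delta D-\Delta U$. Thus $\Delta D=(x-y)^++o(1)$, and $j_1\Delta\Theta_1/L=a\Delta D$. \qed

\subsection*{\textsc{Proof of Theorem} \ref{T3}}
We first extend $g$ to the real line. Take $z_0\in(0,1)$, replace the convex function $zg(z)$ on $[z_0,\infty)$ by a supporting line at $z_0$, and put $g=0$ on $(-\infty,0)$. On $[z_0,\infty)$ the new $g$ has the form $k_1-k_2/z$ with $k_2\ge0$. On $[0,1]$ it does not exceed the old $g$, and it converges to the old $g$ uniformly as $z_0\uparrow1$. So we may assume that $g$ is nonnegative, nondecreasing, bounded and uniformly continuous on $\mathbb R$, and that $g(1/x)$ is convex on $(0,\infty)$. Let $\omega$ be a concave modulus of continuity for $g$.

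Fix $\eta\in(0,1]$, $\varepsilon>0$ and $\delta\in(0,1/2)$. Put $h=\eta L^2$, $P_\varepsilon=(\alpha+\varepsilon,\beta+\varepsilon)$ and $Z_t=1-Y_t$. Let $B$ be an independent standard Brownian motion. Denote by $q_{t,s}$ the quantile function of $Z_t+\sigma B_s$, and by $I_{t,s}=1/q_{t,s}'$ its density at the quantile. Angle brackets denote the average over $t\in[0,T]$ and $s\in(0,\eta)$.

\textit{Step 1: the average of $I_{t,s}$.} By \eqref{bal},
\[
Z_{t+h}=Z_t-\Delta M/L-\Delta X-\Delta D+\Delta U,
\]
and $\Delta X$ is a constant. By Lemmas \ref{L2} and \ref{L5}(a), replacing $-\Delta M/L$ first by $-N_t$ and then by $\sigma B_\eta$ changes $G_u(Z_t-\Delta M/L)$ by at most $K\sqrt{e_t}+o(1)$. Lemma \ref{L5} therefore gives, uniformly in $u$,
\begin{multline}\label{step}
\frac{\sigma^2}{2}\int_0^\eta I_{t,s}(u)\,\dd s\le G_u(Z_{t+h})-G_u(Z_t)\\
+u\,\E\Delta D+(1-u)\,\E\Delta U+K\sqrt{e_t}+o(1).
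\end{multline}

We average \eqref{step} over $t\in[0,T]$. Since $0\le G_u(Z_t)\le\E|Z_t|\le K$, the first difference contributes at most $Kh/T=o(1)$. The process $D$ grows at rate at most $\mu/L$, so
\[
\langle\E\Delta D\rangle\le\frac hT\,\E D_{T+h}\le\frac hT\,\E D_T+\frac{KL^3}{T}\to\eta\alpha .
\]
Likewise $\limsup\langle\E\Delta U\rangle\le\eta\beta$. Moreover,
\[
\langle\sqrt{e_t}\rangle^2\le\langle e_t\rangle\le[\E\Theta_2(T)+h]/T\to0 .
\]
Dividing by $\eta$, we obtain for all large $L$
\begin{equation}\label{avI}
\langle I_{t,s}(u)\rangle\le I_{P_\varepsilon}(u),\qquad0<u<1 .
\end{equation}

\textit{Step 2: distances between quantiles.} For $\delta<u\le1-\delta$ put
\[
\Lambda_{t,s}(u)=q_{t,s}(u)-q_{t,s}(\delta)=\int_\delta^u\frac{\dd x}{I_{t,s}(x)},\qquad
\Lambda^*(u)=\int_\delta^u\frac{\dd x}{I_{P_\varepsilon}(x)} .
\]
Lemma \ref{L6} and \eqref{avI} give the first inequality below. The second follows by Jensen's inequality, since $g(1/x)$ is convex and nonincreasing:
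\begin{equation}\label{harm}
\left\langle\frac1{\Lambda_{t,s}(u)}\right\rangle\le\frac1{\Lambda^*(u)},\qquad
\langle g(\Lambda_{t,s}(u))\rangle\ge g(\Lambda^*(u)).
\end{equation}

We have $Z_t\le1$, and $\E(-Z_t)^+\le K/L$ by \eqref{over}. With $\gamma=(K/L+\sigma\sqrt\eta)/\delta$, Markov's inequality gives $q_{t,s}(\delta)\ge-\gamma$ and $q_{t,s}(1-\delta)\le1+\gamma$. Hence $\Lambda_{t,s}(1-\delta)\le1+2\gamma$, and \eqref{harm} yields
\begin{equation}\label{width}
\Lambda^*(1-\delta)\le1+2\gamma .
\end{equation}
Furthermore $q_{t,s}(u)\ge\Lambda_{t,s}(u)-\gamma$, and
\[
\E g(Z_t)\ge\E g(Z_t+\sigma B_s)-\omega(\sigma\sqrt\eta)=\int_0^1g(q_{t,s}(u))\,\dd u-\omega(\sigma\sqrt\eta).
\]
Using $g\ge0$ and \eqref{harm}, we conclude that
\begin{equation}\label{water}
\langle\E g(Z_t)\rangle\ge\int_\delta^{1-\delta}g(\Lambda^*(u))\,\dd u-\omega(\gamma)-\omega(\sigma\sqrt\eta).
\end{equation}

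\textit{Step 3: passage to the limit.} In \eqref{width} and \eqref{water}, let $L\to\infty$ and then $\eta\to0$. The function $\Lambda^*$ depends on neither parameter. Then let $\varepsilon\downarrow0$ and $\delta\downarrow0$. By monotone convergence, $w(P)\le1$ and
\[
\liminf_{L\to\infty}\langle\E g(Z_t)\rangle\ge\int_0^1g(q_P(u))\,\dd u .
\]
In view of \eqref{over}, this is the assertion. The proof of $w(P)\le1$ did not involve $g$. \qed

\subsection*{\textsc{Proof of Proposition} \ref{P1}}
For any prices $a',b'$ and any $0\le l<m\le1$, there is a function $V\in C^2[l,m]$ such that
\begin{equation}\label{poisson}
\cA V+c=\Phi_{a',b'}(C,l,m),\qquad V'(l)=-a',\qquad V'(m)=b' .
\end{equation}
Indeed, $\pi\cA V=\frac12\sigma^2(\pi V')'$. Solve the equation with $V'(l)=-a'$, and integrate it against $\pi$. By \eqref{Phi}, this gives $V'(m)=b'$.

Take $[l,m]=[0,1]$ and prices $a_0+\varepsilon$, $b_0+\varepsilon$. Extend $V$ to a test function with $|V'-V'(1)|\le\varepsilon/2$ on $[1,\infty)$. By \eqref{over},
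\[
\E(\cA V+c)(Y_t)=\Phi_{a_0+\varepsilon,b_0+\varepsilon}(C,0)+o(1).
\]
The scaled damage on $(t,t+h]$ equals $j_1\Delta D/v+j_2\Delta U/(\mu-v)$. The two coefficients tend to $a_0$ and $b_0$, and $e_t\le K\E\Delta U/L$. For large $L$, the mean scaled damage plus $Ke_t$ is therefore at most $-\E\int V'(Y)(\dd D-\dd U)$.

Sum Lemma \ref{L3} over consecutive intervals. Since $\E V(Y_t)$ is bounded,
\[
\limsup_{L\to\infty}J_L(v)\le\Phi_{a_0+\varepsilon,b_0+\varepsilon}(C,0)+\epsilon(\eta).
\]
With prices $a_0-\varepsilon$, $b_0-\varepsilon$, the mean scaled damage minus $Ke_t$ is at least $-\E\int V'(Y)(\dd D-\dd U)$. The same summation gives
\[
\liminf_{L\to\infty}J_L(v)\ge\Phi_{a_0-\varepsilon,b_0-\varepsilon}(C,0)-\epsilon(\eta).
\]
Letting $\eta\to0$ and then $\varepsilon\to0$ proves the first assertion.

Now let $v\equiv1-C_L/L$ be any constant timetable. Taking expectations in \eqref{bal} gives $L^2\,\E(U_T-D_T)/T\to C_L$ as $T\to\infty$. By \eqref{dam},
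\[
J_L(v)\ge c(1)+\min(a,b)\,|C_L| .
\]
So nearly optimal constant timetables have bounded $C_L$. The second assertion follows from the first by passing to convergent subsequences. \qed

\subsection*{\textsc{Proof of Proposition} \ref{P2}}
Let $V$ solve \eqref{poisson} on $[l,m]$ with prices $a+\varepsilon$ and $b+\varepsilon$, and write $\Phi_\varepsilon=\Phi_{a+\varepsilon,b+\varepsilon}(C,l,m)$. We have $0<l<m<1$, $V'(l)<-a$ and $V'(m)>b$. So $V$ can be extended to a test function such that
\begin{gather}
V'\le-a\ \text{ on }[0,l],\qquad V'\ge b\ \text{ on }[m,\infty),\label{ext1}\\
V'(0)\le-2a_0,\qquad V'\ge2b_0\ \text{ on }[1,\infty).\label{ext2}
\end{gather}
Call $L^{-2}$ times the cost incurred on an interval its scaled cost.

Consider a pulse that starts at $Y=y$, and apply Lemma \ref{L4} three times. Up to $o(1)$ in mean, the successive values of $Y$ are
\[
\min(y,m)+1-m,\qquad(\min(y,m)-l)^+,\qquad\overline y=\max\{l,\min(y,m)\}.
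\]
The three scaled damages are $b(y-m)^+$, $a(l-y)^+$ and $0$. The scaled water cost is $O(1/L)$. By \eqref{ext1},
\[
V(\overline y)+a(l-y)^++b(y-m)^+\le V(y).
\]
Hence, over a pulse, the increment of $V(Y)$ plus the scaled cost has mean at most $o(1)$.

At the start $t$ of the following rest, $Y_t$ is within $o(1)$ of $[l,m]$ in mean. Thus $\E(\cA V+c)(Y_t)=\Phi_\varepsilon+o(1)$. By \eqref{ext2}, as in the preceding proof, the mean scaled damage during the rest plus $Ke_t$ is at most $-\E\int V'(Y)(\dd D-\dd U)$ for large $L$. Lemma \ref{L3} now shows that, over each full period,
\[
\E\,[\text{increment of }V(Y)+\text{scaled cost}]\le\eta\,\Phi_\varepsilon+\eta\,\epsilon(\eta)+o(1).
\]
A period has length $\eta L^2+O(L)$, and $\E V(Y_t)$ is bounded. Summing over periods gives
\[
\limsup_{L\to\infty}J_L(v_L^\eta)\le\Phi_\varepsilon+\epsilon(\eta).
\]
Let $\eta\to0$ and then $\varepsilon\to0$. \qed

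\begin{thebibliography}{99}

\bibitem{AH} M. Abdel-Hameed, Control of a finite dam when the input process is either spectrally positive L\'evy or spectrally positive L\'evy reflected at its infimum, arXiv:1208.6559.

\bibitem{A07} V. M. Abramov, Optimal control of a large dam, \textit{J. Appl. Probab.} 44 (2007), 249--258.

\bibitem{A18} V. M. Abramov, Optimal control of a large dam with compound Poisson input and costs depending on water levels, arXiv:1811.03445.

\bibitem{AGH} E. Altman, B. Gaujal and A. Hordijk, \textit{Discrete-Event Control of Stochastic Networks: Multimodularity and Regularity}, Lecture Notes in Math. 1829, Springer, 2003.

\bibitem{AHS} B. Ata, J. M. Harrison and L. A. Shepp, Drift rate control of a Brownian processing system, \textit{Ann. Appl. Probab.} 15 (2005), 1145--1160.

\bibitem{CT} J. A. Carrillo and G. Toscani, Wasserstein metric and large-time asymptotics of nonlinear diffusion equations, in \textit{New Trends in Mathematical Physics}, World Scientific, 2004, 234--244.

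\bibitem{DY} J. Dai and D. Yao, Optimal control of Brownian inventory models with convex holding cost: average cost case, arXiv:1110.2831.

\bibitem{Hajek} B. Hajek, Extremal splittings of point processes, \textit{Math. Oper. Res.} 10 (1985), 543--556.

\bibitem{Heyman} D. P. Heyman, On Ross's conjectures about queues with non-stationary Poisson arrivals, \textit{J. Appl. Probab.} 19 (1982), 245--249.

\bibitem{Kar} I. Karatzas, A class of singular stochastic control problems, \textit{Adv. Appl. Probab.} 15 (1983), 225--254.

\bibitem{KB} R. Koenker and G. Bassett, Regression quantiles, \textit{Econometrica} 46 (1978), 33--50.

\bibitem{MW} N. Ma and W. Whitt, Minimizing the maximum expected waiting time in a periodic single-server queue with a service-rate control, \textit{Stoch. Syst.} 9 (2019), 261--290.

\bibitem{PS} Z. Palmowski and P. \'Swi\c{a}tek, Loss rate for a general L\'evy process with downward periodic barrier, \textit{J. Appl. Probab.} 48A (2011), 99--108.

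\bibitem{Rolski} T. Rolski, Queues with non-stationary input stream: Ross's conjecture, \textit{Adv. Appl. Probab.} 13 (1981), 603--618.

\bibitem{Ross} S. M. Ross, Average delay in queues with non-stationary Poisson arrivals, \textit{J. Appl. Probab.} 15 (1978), 602--609.

\end{thebibliography}

\end{document}
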